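\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers,compress]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Ht}{ht}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Had}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}

\title{Circular Convolution Is Harder than Dyadic Convolution\\ for Circuits with Constants of Bounded Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Circular and dyadic convolution are usually assigned the same $O(N\log N)$ cost. We prove that their costs have different orders of growth. The model is exact arithmetic circuits in which the output normalization is free and each constant is charged by its Weil height, so that small rationals, twiddle factors, sines and tangents all cost $O(1)$. Depth, memory and conditioning are unrestricted. First, circular convolution costs at least $\frac18N\log_2N$ at every length $N$, even if the filter and the output are represented in arbitrary bases. The FFT is therefore optimal up to a constant factor. Second, the bound persists when Hadamard transforms of any length $M$ are supplied at the discounted price $M\sqrt{\log_2M}$. Hence $o(\sqrt{\log N})$ free Hadamard transforms of length $O(N)$ give no asymptotic saving, and correcting the circular--dyadic substitution error costs $\Omega(N\log N)$. Third, a recent construction of OpenAI, reproved here in a short form, computes dyadic convolution in the same model at cost $O(N\log^\theta N)$ with $\theta<1$. The lower bound comes from the product formula and the $p$-adic sizes of the minors of the Fourier matrix.
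\end{abstract}

\section{Introduction}
\label{sec:intro}

The appeal of the Hadamard transform is that it needs no twiddle factors, and this has led to its use in place of Fourier-based convolution in neural networks~\cite{pan}. Fauber and Moradzadeh~\cite{source} analyzed the direct substitution. They showed that the error operator has nearly full rank and that, for random data, the two outputs are asymptotically uncorrelated. Two questions remain. Can some less direct use of the Hadamard transform, with reorderings, sign flips, padding and a cheap correction, produce the circular result? And is the dyadic operation cheaper by more than a constant factor?

Both questions call for a lower bound that distinguishes the two operations. The classical bounds~\cite{morgenstern,bl} do not. They limit the moduli of the constants and measure volume expansion, which is the same for both transforms. They also depend on the normalization: at a constant-factor cost, any circuit can be rescaled to have constants of modulus at most one and to compute a multiple of its original output. On the other hand, some restriction on constants is necessary, since with unrestricted constants both convolutions can be computed in $o(N\log N)$ operations~\cite{openai,yaoliu}. We charge each constant by its height, the standard extension of bit length to algebraic numbers. Roots of unity of every order have height zero, so this charge does not penalize the FFT.

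We answer both questions in this model. First (\emph{optimality of the FFT}): circular convolution costs at least $\frac18N\log_2N$, in any normalization and with free changes of basis on the filter and the output (Theorem~\ref{thm:main}). Second (\emph{no cheap substitution}): the bound survives the use of discounted Hadamard gates. It applies to the substitution error itself, and a factorization of the discrete Fourier transform (DFT) into Hadamard transforms, permutations and twiddle factors needs at least $\frac12\sqrt{\log_2N}$ Hadamard layers (Section~\ref{sec:subst}). Third (\emph{separation}): dyadic convolution is cheaper than circular convolution by a positive power of $\log N$, although it cannot cost less than $\frac1{12}N\sqrt{\log_2N}$ (Theorem~\ref{thm:sep}).

\section{Related Work}

\paragraph{Lower bounds for transforms and convolution.}
Morgenstern~\cite{morgenstern} proved an $\Omega(N\log N)$ bound for the unnormalized DFT with constants of bounded modulus by tracking the largest minor; see also Pudl\'ak~\cite{pudlak}. Our Lemma~\ref{lem:cost} is Morgenstern's argument carried out at all places of a number field. Building on Raz~\cite{raz}, B\"urgisser and Lotz~\cite{bl} proved the corresponding bound for bilinear circuits computing circular convolution, and allowed a linear number of exceptional constants. Ailon~\cite{ailon} treated the normalized transform under a conditioning hypothesis. These arguments use the Euclidean geometry that the DFT and the Hadamard transform share. Recent lower bounds with unrestricted constants concern circuits of bounded depth~\cite{depth}. We know of no earlier asymptotic separation of the two convolutions.

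\paragraph{Algorithms below $N\log N$.}
OpenAI~\cite{openai} obtained a power-of-logarithm saving for a Hadamard-type tensor power and transferred it to the exact DFT using unrestricted constants. Yao and Liu~\cite{yaoliu} reach $O(N\log^{0.997}N)$ for convolution. Our upper bound is a two-stage variant of the tensor-power construction, and we claim no novelty for it. Our lower bound shows that the transfer to circular convolution is impossible with constants of bounded height.

\paragraph{Reordering and layered factorizations.}
Sanders~\cite{sanders} bounded how often an injection can carry XOR to cyclic addition, which limits what reordering alone can achieve. Layered factorizations of the DFT also arise as quantum circuits. Moore and Nilsson~\cite{mn} conjectured that the exact Fourier transform on $m$ qubits needs linear depth, and Cleve and Watrous~\cite{cw} proved an $\Omega(\log m)$ bound that holds even for approximations. Corollary~\ref{cor:layers} gives $\Omega(\sqrt m)$ for exact, ancilla-free circuits over the textbook gates.

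\section{Preliminaries}

Logarithms are to base $2$. As in~\cite{source}, $u$ is the filter, $v$ is the signal, and
\[
 y_{\mathrm C}[n]=(u*v)[n]=\sum_{k=0}^{N-1}u[k]\,v[(n-k)\bmod N],
 \qquad
 y_{\mathrm D}[n]=\sum_{k=0}^{N-1}u[k]\,v[n\oplus k].
\]
The length $N\ge2$ is arbitrary for $y_{\mathrm C}$ and equals $2^m$ for $y_{\mathrm D}$. The substitution error is $\mathbf e=y_{\mathrm C}-y_{\mathrm D}$. All matrices and circuit constants have algebraic entries. A \emph{monomial} matrix is a permutation matrix times an invertible diagonal matrix.

\subsection{The Two Transforms}

Let $\omega=e^{-2\pi\mathrm i/N}$, and set
\[
 F_N=(\omega^{\xi j})_{0\le\xi,j<N},
 \qquad
 \Had_m=2^{-m/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes m}.
\]
With $\odot$ the entrywise product, the convolution theorems read
\begin{equation}\label{eq:conv}
 y_{\mathrm C}=F_N^{-1}(F_Nu\odot F_Nv),
 \qquad
 N^{-1/2}y_{\mathrm D}=\Had_m(\Had_mu\odot\Had_mv).
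\end{equation}
Since $F_N^2$ is $N$ times a permutation matrix, $(\det F_N)^2=\pm N^N$.

\subsection{Places and Heights}

The following facts are in~\cite[Chapter~1]{bg}. Fix a number field $K$ containing all the numbers under discussion. Each place $\nu$ of $K$ has an absolute value $|\cdot|_\nu$ extending either the usual absolute value of $\mathbb Q$ (an \emph{infinite} place, given by an embedding of $K$ in $\mathbb C$) or a $p$-adic one (a \emph{finite} place above $p$). At finite places, $|a+b|_\nu\le\max(|a|_\nu,|b|_\nu)$. The weights $d_\nu=[K_\nu:\mathbb Q_\nu]/[K:\mathbb Q]$ sum to $1$ over the infinite places, and also over the places above each prime. The \emph{product formula} states that
\begin{equation}\label{eq:product}
 \sum_\nu d_\nu\log|c|_\nu=0\qquad(c\in K,\ c\ne0).
\end{equation}
The \emph{height} of $c$ is $h(c)=\sum_\nu d_\nu\log\max(1,|c|_\nu)$. Weighted sums of this kind do not change when $K$ is enlarged.

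A reduced fraction $a/b$ has height $\log\max(|a|,|b|)$, and a root of unity has height $0$. Sines and cosines of rational multiples of $\pi$ have height at most $1$. Since $h(1/c)=h(c)$ and $h(cc')\le h(c)+h(c')$, the corresponding secants and tangents have height at most $2$, however large their moduli.

\subsection{Circuits and Their Cost}

\begin{definition}[Circuits]\label{def:circuit}
A \emph{linear circuit} starts from its inputs and the value $0$, and applies the following gates to previously computed values:
\begin{itemize}
\item an addition or subtraction, at cost $1$;
\item a scaling by an algebraic constant $c$, at cost $1+h(c)$;
\item a Hadamard gate, which applies $\Had_k$ to any $2^k$ values $(k\ge1)$, at cost $2^k\sqrt k$.
\end{itemize}
Copying and reordering are free. A \emph{bilinear circuit} applies one linear circuit to the filter and another to the signal, forms $r$ products of a value from the first with a value from the second, and applies a third linear circuit to the products. Its cost is $r$ plus the costs of the three linear circuits.
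\end{definition}

Without Hadamard gates, and with constants of bounded height, cost is proportional to the number of operations. The Hadamard gates only strengthen the lower bounds; our upper bounds do not use them. We write $\mathsf C(N)$ and $\mathsf D(N)$ for the least cost of a bilinear circuit computing some nonzero scalar multiple of $y_{\mathrm C}$ and $y_{\mathrm D}$, respectively.

\medskip
\noindent\textbf{Remark (General arithmetic circuits).} Suppose we also allow constant inputs and products of any two values $g,g'$, charging $1+h(g_0)+h(g_0')$, where $g_0,g_0'$ are their constant terms. Track the parts of each value that are linear in $u$, linear in $v$, and bilinear. A linear gate becomes three copies of itself. A product becomes two products, five additions, and three scalings by each of $g_0$ and $g_0'$. The result is a bilinear circuit of at most $13$ times the cost, so the lower bounds extend to these circuits.

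\section{Results}
\label{sec:results}

For a matrix $T$, let $T_{I,J}$ be the submatrix with rows $I$ and columns $J$. Define
\[
 \mu_\nu(T)=\max_{|I|=|J|}|\det T_{I,J}|_\nu,
 \qquad
 \Ht(T)=\sum_\nu d_\nu\log\mu_\nu(T).
\]
The empty minor equals $1$, so $\mu_\nu\ge1$. At a finite place, Cauchy--Binet gives $\mu_\nu(TT')\le\mu_\nu(T)\mu_\nu(T')$. In particular, $\mu_\nu$ is unchanged by factors that are invertible over the valuation ring. If $s_1,s_2,\ldots$ are the diagonal entries of the Smith form of $T$ over that ring, then
\begin{equation}\label{eq:smith}
 \mu_\nu(T)=\prod_i\max(1,|s_i|_\nu).
\end{equation}

\subsection{Heights of Circuits and Transforms}

We first show that inexpensive circuits compute matrices of small height.

\begin{lemma}[Height of the Hadamard transform]\label{lem:had}
If $\Had_k\otimes I$ has order $M$, then $\Ht(\Had_k\otimes I)\le\frac14M\sqrt k$.
\end{lemma}

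\noindent\textit{Proof.} The matrix is orthogonal under every complex embedding, so the infinite places contribute nothing. Taking tensor powers in
\[
 \begin{pmatrix}1&1\\1&-1\end{pmatrix}
 =\begin{pmatrix}1&0\\1&1\end{pmatrix}
  \begin{pmatrix}1&0\\0&-2\end{pmatrix}
  \begin{pmatrix}1&1\\0&1\end{pmatrix}
\]
shows that the Smith entries are $\pm2^{j-k/2}$, with relative multiplicity $2^{-k}\binom kj$. Only places above $2$ contribute. If $S$ is binomial with parameters $k$ and $\frac12$, then~\eqref{eq:smith} gives the height $\frac M2\Ex|S-k/2|\le\frac M2\sqrt{k/4}$. $\square$

\begin{lemma}[Cost bounds height]\label{lem:cost}
A linear circuit computing $T$ costs at least $\Ht(T)$.
\end{lemma}

\noindent\textit{Proof.} Let $V$ be the matrix whose rows are all the linear forms available so far. Initially $\Ht(V)=0$. At the end every row of $T$ is a row of $V$, so $\Ht(T)\le\Ht(V)$. It suffices to show that each gate raises $\Ht(V)$ by at most its cost.

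After an addition or subtraction, each new minor is a sum of at most two old minors with signs. Thus $\mu_\nu$ at most doubles at infinite places and is unchanged at finite places. A scaling by $c$ multiplies $\mu_\nu$ by at most $\max(1,|c|_\nu)$.

Consider a Hadamard gate of order $M=2^k$, and a minor that uses the set $I$ of new rows. By multilinearity it equals $\sum_J\det(\Had_k)_{I,J}\,\delta_J$, where each $\delta_J$ is zero or an old minor up to sign. At finite places $\mu_\nu(V)$ therefore grows by a factor of at most $\mu_\nu(\Had_k)$. At infinite places $\sum_J|\det(\Had_k)_{I,J}|_\nu^2=1$, so by Cauchy--Schwarz the factor is at most $2^{M/2}$. The height grows by at most $\frac M2+\frac M4\sqrt k\le M\sqrt k$. $\square$

\medskip
The height of a matrix depends on its normalization. The next quantity does not.

\begin{definition}[Split height]
For an invertible matrix $F$, let
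\[
 \beta_\nu(F)=\max_{|I|=|J|}\left|\frac{\det F_{I,J}\,\det F_{I^{\mathsf c},J^{\mathsf c}}}{\det F}\right|_\nu,
 \qquad
 \beta(F)=\frac12\sum_{\nu\ \mathrm{finite}}d_\nu\log\beta_\nu(F).
\]
\end{definition}

\noindent Taking $I=J=\emptyset$ shows that $\beta_\nu\ge1$. Every row and column occurs once in the numerator and once in the denominator, so monomial factors on either side of $F$ leave $\beta_\nu$ unchanged. Also $\beta_\nu(F)\le\mu_\nu(F)^2/|\det F|_\nu$, and the product formula gives
\begin{equation}\label{eq:betaht}
 2\beta(F)\le2\sum_{\nu\ \mathrm{finite}}d_\nu\log\mu_\nu(F)+\sum_{\nu\ \mathrm{infinite}}d_\nu\log|\det F|_\nu\le2\Ht(F).
\end{equation}

\begin{lemma}[Split height of the DFT]\label{lem:dft}
At every finite place, $\log\beta_\nu(F_N)\ge-\frac N4\log|N|_\nu$. Hence $\beta(F_N)\ge\frac18N\log N$.
\end{lemma}

\noindent\textit{Proof.} Choose a set $I$ of rows uniformly among all subsets, and let $J=\{0,\ldots,|I|-1\}$. Both $J$ and $J^{\mathsf c}$ are intervals. Up to a root of unity, the product of the two minors is therefore a product of two Vandermonde determinants, namely $\prod(\omega^\xi-\omega^\eta)$ over the pairs $\xi<\eta$ lying on the same side of the partition. Each pair does so with probability $\frac12$. Thus
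\[
 \Ex\log\bigl|\det(F_N)_{I,J}\det(F_N)_{I^{\mathsf c},J^{\mathsf c}}\bigr|_\nu=\tfrac12\log|\det F_N|_\nu .
\]
Some $I$ attains at least the mean, so $\log\beta_\nu(F_N)\ge-\frac12\log|\det F_N|_\nu=-\frac N4\log|N|_\nu$. Finally, the weighted sum of $\log|N|_\nu$ over the finite places is $-\log N$. $\square$

\subsection{Optimality of the FFT for Circular Convolution}

A convolution algorithm need not compute a Fourier transform, and it may use many more than $N$ products. The following theorem shows that it pays the split height nonetheless.

\begin{theorem}[Split height bounds bilinear cost]\label{thm:transfer}
Let $F,P,Q$ be invertible $N\times N$ matrices. Every bilinear circuit computing $(u,v)\mapsto Q\,(Pu\odot Fv)$ costs at least $\beta(F)$.
\end{theorem}

\noindent\textit{Proof.} Write the output as $B(Wu\odot Av)$, where $W,A$ are $r\times N$ and $B$ is $N\times r$. By Lemma~\ref{lem:cost},
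\begin{equation}\label{eq:cost}
 \mathrm{cost}\ \ge\ \Ht(W)+\Ht(A)+\Ht(B)+r.
\end{equation}

\smallskip
\noindent\textit{(i) A determinant identity.} Correctness means that $B\diag(Av)W=Q\diag(Fv)P$ for all $v$. In particular $A$ is injective, and $r\ge N$. Put $\kappa=\det P\det Q\neq0$. Cauchy--Binet gives the polynomial identity
\begin{equation}\label{eq:det}
 \kappa\prod_\xi(Fv)[\xi]=\sum_{|S|=N}\det B_S\,\det W_S\prod_{i\in S}(Av)[i],
\end{equation}
where $B_S$ consists of the columns, and $W_S$ of the rows, indexed by $S\subseteq\{1,\ldots,r\}$.

\smallskip
\noindent\textit{(ii) Infinite places.} Apply the embedding that defines $\nu$, and let $v$ be a centered, circularly symmetric complex Gaussian vector with covariance $(A^*A)^{-1}$. Then $\Ex\|Av\|_2^2=N$. By the arithmetic--geometric mean inequality, the right side of~\eqref{eq:det} has modulus at most
\[
 2^r\mu_\nu(B)\mu_\nu(W)\bigl(\|Av\|_2^2/N\bigr)^{N/2}.
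\]
By Jensen's inequality, the expectation of its log-modulus is at most $r+\log\bigl(\mu_\nu(B)\mu_\nu(W)\bigr)$.

A complex Gaussian $g$ of variance $\sigma^2$ satisfies $\Ex\log|g|=\log\sigma-\gamma/(2\ln2)\ge\log\sigma-\frac12$, where $\gamma$ is Euler's constant. Let $\sigma_\xi^2$ be the variance of $(Fv)[\xi]$. Hadamard's inequality for the covariance matrix of $Fv$, followed by Cauchy--Binet, gives
\[
 \prod_\xi\sigma_\xi^2\ \ge\ \frac{|\det F|_\nu^2}{\det(A^*A)}\ \ge\ \frac{|\det F|_\nu^2}{2^r\mu_\nu(A)^2}.
\]
Comparing the two sides of~\eqref{eq:det}, and using $r+\frac r2+\frac N2\le2r$, we obtain
\begin{equation}\label{eq:inf}
 \log|\kappa\det F|_\nu\ \le\ \log\bigl(\mu_\nu(A)\mu_\nu(B)\mu_\nu(W)\bigr)+2r.
\end{equation}

\smallskip
\noindent\textit{(iii) Finite places.} Choose $N$ rows of $A$ forming a matrix $E$ with $|\det E|_\nu$ as large as possible. By Cramer's rule, all entries of $AE^{-1}$ have absolute value at most $1$. Substitute $v=E^{-1}z$ in~\eqref{eq:det}. Every coefficient of the right side, as a polynomial in $z$, then has absolute value at most $\mu_\nu(B)\mu_\nu(W)$. By Gauss's lemma, the largest absolute value of a coefficient is multiplicative on polynomials. Hence, if $\rho_\xi$ is the largest absolute value in row $\xi$ of $FE^{-1}$,
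\[
 |\kappa|_\nu\prod_\xi\rho_\xi\ \le\ \mu_\nu(B)\mu_\nu(W).
\]
Every minor of $E$ is a minor of $A$. Applying Cauchy--Binet to $F=(FE^{-1})E$ therefore gives
\[
 |\det F_{I,J}|_\nu\ \le\ \mu_\nu(A)\prod_{\xi\in I}\rho_\xi .
\]
Multiply this by the same bound for $I^{\mathsf c},J^{\mathsf c}$, and maximize over $I,J$. The result is
\begin{equation}\label{eq:fin}
 \log|\kappa\det F|_\nu+\log\beta_\nu(F)\ \le\ \log\bigl(\mu_\nu(A)^2\mu_\nu(B)\mu_\nu(W)\bigr).
\end{equation}

\smallskip
\noindent\textit{(iv) Summation.} Add~\eqref{eq:inf} and~\eqref{eq:fin} over all places with weights $d_\nu$. The terms involving $\kappa\det F$ cancel by~\eqref{eq:product}, leaving
\[
 2\beta(F)\le2\Ht(A)+\Ht(B)+\Ht(W)+2r.
\]
By~\eqref{eq:cost}, the right side is at most twice the cost. $\square$

\begin{theorem}[Cost of circular convolution]\label{thm:main}
Let $N\ge2$, let $P,Q$ be any invertible matrices, and let $D$ be any monomial matrix. Every bilinear circuit computing $Q\bigl((Pu)*(Dv)\bigr)$ costs at least
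\[
 \tfrac18\,N\log N.
\]
In particular, $\mathsf C(N)=\Theta(N\log N)$. The same lower bound holds for linear circuits computing $D'F_ND$, where $D'$ is also any monomial matrix.
\end{theorem}

\noindent\textit{Proof.} By~\eqref{eq:conv}, the bilinear map has the form in Theorem~\ref{thm:transfer} with $F=F_ND$. Since $\beta(F_ND)=\beta(F_N)$, Lemma~\ref{lem:dft} gives the bound. The linear statement follows from Lemma~\ref{lem:cost}, inequality~\eqref{eq:betaht} and Lemma~\ref{lem:dft}. For the upper bound, pad to a power of two between $2N$ and $4N$, convolve using three unnormalized radix-$2$ FFTs, and fold the result modulo $N$. All constants are roots of unity. $\square$

\medskip
The matrices $P,Q,D$ are not charged, whatever their heights. The filter may thus be supplied by its frequency response, and the output may be left in any transform domain. A second argument shows that the order of the bound also survives a linear number of exceptions inside the circuit.

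\begin{theorem}[Exceptional constants and outputs]\label{thm:robust}
Let $\alpha\ne0$ and $g+g'\le N/8$. Suppose that a bilinear circuit computes $\alpha y_{\mathrm C}[n]$ for all but $g'$ positions $n$, and that $g$ of its scalings are exempt from charge. Its remaining cost is at least $\frac1{24}N\log N-2N$.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:robust}. $\square$

\subsection{The Cost of Repairing a Hadamard Substitution}
\label{sec:subst}

Hadamard gates are part of Definition~\ref{def:circuit}, so Theorem~\ref{thm:main} covers every way of combining them with ordinary arithmetic in a bilinear circuit.

\begin{corollary}[No cheap repair]\label{cor:repair}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose a bilinear circuit computes a nonzero multiple of $y_{\mathrm C}$ using $L$ Hadamard gates of order at most $M$, and its other gates cost $s$ in total. Then
\[
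 s+LM\sqrt{\log M}\ \ge\ \tfrac18N\log N.
\]
In particular, if $M=O(N)$ and $L=o(\sqrt{\log N})$, then $s\ge(\frac18-o(1))N\log N$.
\item[(b)] For $N=2^m\ge8$, every bilinear circuit computing a nonzero multiple of the substitution error $\mathbf e$ costs at least $\frac1{32}N(\log N-10)$.
\end{enumerate}
\end{corollary}

\noindent\textit{Proof.} Part (a) restates Theorem~\ref{thm:main}. For (b), put $n=N/4$ and set $u$ and $v$ to zero outside $[n,2n)$. The XOR of two such indices lies in $[0,n)$, whereas their sum lies in $[2n,4n)$. Hence $e[2n+j]+e[3n+j]$, for $0\le j<n$, is the length-$n$ circular convolution of the remaining inputs. This uses $n$ further additions, so the cost is at least $\frac18n\log n-n$. $\square$

\begin{corollary}[Number of Hadamard layers]\label{cor:layers}
Let $N=2^m$, and suppose that
\[
 F_N=D_0(\Had_{k_1}\otimes I)D_1\cdots D_{L-1}(\Had_{k_L}\otimes I)D_L,
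\]
where all factors are $N\times N$, the $D_i$ are monomial, and the nonzero entries of $D_1,\ldots,D_{L-1}$ are roots of unity. Then $L\ge\frac12\sqrt m$.
\end{corollary}

\noindent\textit{Proof.} The matrix $T=D_0^{-1}F_ND_L^{-1}$ is unitary under every embedding, so only finite places contribute to its height. At those places $\mu_\nu$ is submultiplicative and equals $1$ on the inner $D_i$. Lemmas~\ref{lem:had} and~\ref{lem:dft}, with~\eqref{eq:betaht}, give $\frac18Nm\le\beta(T)\le\Ht(T)\le\frac14LN\sqrt m$. $\square$

\medskip
\noindent\textbf{Remark (Quantum circuits).} CNOT gates, Toffoli gates and controlled phases through rational multiples of $\pi$ are monomial with root-of-unity entries. An exact, ancilla-free circuit for the $m$-qubit Fourier transform, built from these and Hadamard gates, therefore has depth at least $\frac12\sqrt m$, whatever the connectivity.

\subsection{Separation of the Two Convolutions}

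We next locate dyadic convolution on the same scale. The lower bound extends to every finite abelian group, in a form that records how the group decomposes.

\begin{theorem}[All abelian groups]\label{thm:groups}
Let $G=\prod_p\prod_i\mathbb Z_{p^{e_{p,i}}}$ have order $N$. Every bilinear circuit computing a nonzero multiple of convolution over $G$ costs at least
\[
 \frac N{12}\sum_p\Bigl(\sum_ie_{p,i}^2\Bigr)^{1/2}\log p .
\]
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:groups}. $\square$

\medskip
\noindent For $d$-dimensional circular convolution with equal side lengths, this bound is $N\log N/(12\sqrt d)$. Dyadic convolution is the extreme case $d=\log N$.

\begin{theorem}[Separation]\label{thm:sep}
There are absolute constants $\theta<1$ and $C$ such that, for all $N=2^m\ge2$,
\[
 \tfrac1{12}N\sqrt{\log N}\ \le\ \mathsf D(N)\ \le\ CN\log^\theta N .
\]
The upper bound uses only additions, subtractions, halvings and $N$ products. Consequently
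\[
 \frac{\mathsf C(N)}{\mathsf D(N)}\ \ge\ \frac{(\log N)^{1-\theta}}{8C}\ \longrightarrow\ \infty .
\]
\end{theorem}

\noindent\textit{Proof.} The lower bound is Theorem~\ref{thm:groups} for $G=\mathbb Z_2^m$. Appendix~\ref{app:upper}, following the method of~\cite{openai}, computes a nonzero multiple of $\Had_m$ with $O(Nm^\theta)$ additions, subtractions and halvings. Using it three times in~\eqref{eq:conv} gives the upper bound. The last assertion follows from Theorem~\ref{thm:main}. $\square$

\medskip
\noindent\textbf{Remark (A single filter suffices).} Let $u[k]=N^{-1/2}e^{\pi\mathrm ik^2/N}$ with $N=2^m$. Expanding $(n-k)^2$ shows that its circulant matrix is $D'F_ND$ with $D,D'$ diagonal. Applying this one filter therefore costs at least $\frac18N\log N$. Its frequency response $e^{\pi\mathrm i/4}e^{-\pi\mathrm i\xi^2/N}$ consists of roots of unity, so the dyadic filter with the same response costs $O(N\log^\theta N)$. Both operators are unitary.

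\section{Discussion}

\paragraph{Where the two transforms differ.}
After normalization, both transforms are unitary with entries of equal modulus. For $N=2^m$, our argument separates them at the prime $2$. The Smith exponents of $\Had_m$ are sums of $m$ independent terms $\pm\frac12$, so they typically have size $\sqrt m$. Those of the normalized DFT have average size of order $m$. A common scale factor shifts all the exponents together and cannot remove this spread.

\paragraph{The role of constants and normalization.}
By Theorem~\ref{thm:robust}, bilinear algorithms for circular convolution with $o(N\log N)$ elementary operations must use more than $N/8$ scalings whose heights tend to infinity. Dyadic convolution needs only the constant $\frac12$. The dyadic circuit returns $y_{\mathrm D}$ times a known power of two, which amounts to a choice of binary point. The circular lower bound grants this freedom too, along with arbitrary changes of basis on the filter and the output.

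\paragraph{What remains open.}
All results here concern exact computation, and they do not rule out cheaper approximations. Theorem~\ref{thm:main} lets the filter be stored as $N$ coordinates in any basis, but it does not cover free preprocessing into more than $N$ numbers. We also do not determine whether $O(\sqrt{\log N})$ Hadamard layers suffice in Corollary~\ref{cor:layers}.

\begin{thebibliography}{99}

\bibitem{ailon} N.~Ailon. An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. \emph{ACM Trans. Comput. Theory}, 8(1), 2016.

\bibitem{bg} E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{bl} P.~B\"urgisser and M.~Lotz. Lower bounds on the bounded coefficient complexity of bilinear maps. \emph{J. ACM}, 51(3):464--482, 2004.

\bibitem{cw} R.~Cleve and J.~Watrous. Fast parallel circuits for the quantum Fourier transform. In \emph{Proc. FOCS}, 2000.

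\bibitem{depth} \emph{Depth-size tradeoffs for the Walsh--Hadamard transform}. arXiv:2612.27217, 2026.

\bibitem{source} B.~Fauber and A.~Moradzadeh. Structure of the circular--dyadic convolution error. arXiv:2607.15293, 2026.

\bibitem{mn} C.~Moore and M.~Nilsson. Parallel quantum computation and quantum codes. \emph{SIAM J. Comput.}, 31(3):799--815, 2001.

\bibitem{morgenstern} J.~Morgenstern. Note on a lower bound of the linear complexity of the fast Fourier transform. \emph{J. ACM}, 20(2):305--306, 1973.

\bibitem{openai} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{pan} H.~Pan, D.~Badawi, and A.~E. Cetin. Fast Walsh--Hadamard transform and smooth-thresholding based binary layers in deep neural networks. In \emph{CVPR Workshops}, 2021.

\bibitem{pudlak} P.~Pudl\'ak. A note on the use of determinant for proving lower bounds on the size of linear circuits. \emph{Inform. Process. Lett.}, 74:197--201, 2000.

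\bibitem{raz} R.~Raz. On the complexity of matrix product. \emph{SIAM J. Comput.}, 32(5):1356--1369, 2003.

\bibitem{sanders} T.~Sanders. Almost homomorphisms between the Boolean cube and groups of prime order. arXiv:1804.03192, 2018.

\bibitem{szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58:197--208, 1976.

\bibitem{yaoliu} Z.~Yao and S.~Liu. A numerical refinement of an exact discrete Fourier transform bound. arXiv:2611.01257, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:robust} (Exceptional Constants and Outputs)}
\label{app:robust}

\noindent\textit{Proof.} We may assume $N\ge64$, since otherwise the bound is negative. Replace each exempt constant by $0$, and let $W,A,B$ be the matrices of the resulting circuit. They satisfy~\eqref{eq:cost}. Changing one constant changes one matrix by rank at most one. There are therefore three subspaces of $K^N$, each of codimension at most $N/8$, such that
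\begin{equation}\label{eq:tri}
 \sum_{i=1}^r(Wu)[i]\,(Av)[i]\,(B^\top y)[i]=\alpha\,\tau(u,v,y),
 \qquad
 \tau(u,v,y)=\sum_n(u*v)[n]\,y[n],
\end{equation}
whenever $u,v,y$ lie in the respective subspaces. The third subspace includes the condition that $y$ vanish at the $g'$ exceptional positions.

Let $d=\lceil N/8\rceil$ and fix a place $\nu$. Extend scalars to $K_\nu$ with the maximum norm if $\nu$ is finite, and to $\mathbb C$ with the Euclidean norm otherwise. Each $T\in\{W,A,B^\top\}$ has a subspace of codimension at most $d-1$ on which its operator norm is at most
\[
 \mu_\nu(T)^{1/d}\quad(\nu\text{ finite}),
 \qquad
 \bigl(2^{(r+N)/2}\mu_\nu(T)\bigr)^{1/d}\quad(\nu\text{ infinite}).
\]
The first bound follows from the Smith form and~\eqref{eq:smith}. The second follows from the singular value decomposition, because the squared product of the $d$ largest singular values is at most the sum of the squared moduli of the $d\times d$ minors. Intersecting with the earlier subspaces gives $U_1,U_2,U_3$, each of codimension at most $c=\lfloor N/4\rfloor$. In either norm, the left side of~\eqref{eq:tri} is bounded by $\|Wu\|\|Av\|\|B^\top y\|$. We now bound $\tau$ from below on these subspaces.

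\medskip
\noindent\textit{Finite places.} Reduce the unit balls of the $U_i$ to the residue field $\Bbbk$. This gives subspaces $\bar U_i\subseteq\Bbbk^N$ of the same codimensions. Identify $\Bbbk^N$ with $\Bbbk[t]/(t^N-1)$. The space $\bar U_1$ contains a nonzero polynomial $\bar u$ of degree at most $c$. Multiplication by $\bar u$ has kernel of dimension $\deg\gcd(\bar u,t^N-1)\le c$. Hence $\dim\bar u\bar U_2\ge N-2c>c$, and $\bar u\bar U_2$ is not annihilated by $\bar U_3$. Lifting gives vectors of norm at most one with $|\tau|_\nu=1$.

\medskip
\noindent\textit{Infinite places.} After a unitary Fourier change of coordinates in each argument, $\tau$ becomes $\sqrt N\sum_\xi x_1[\xi]x_2[\xi]x_3[\xi]$. Let $\Pi_i$ be the orthogonal projection onto $U_i$ in these coordinates, and put $\varepsilon_i(\xi)=1-(\Pi_i)_{\xi,\xi}$. Since $\sum_\xi\varepsilon_i(\xi)\le N/4$, some $\xi$ has $\varepsilon_1+\varepsilon_2+\varepsilon_3\le\frac34$. Let $x_i$ be column $\xi$ of $\Pi_i$. It has norm at most one and $\xi$-th entry $1-\varepsilon_i$. Its other entries have total squared modulus $\varepsilon_i(1-\varepsilon_i)\le\frac14$. Therefore
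\[
 |\tau|\ \ge\ \sqrt N\Bigl(\prod_i(1-\varepsilon_i)-\tfrac18\Bigr)\ \ge\ \tfrac18\sqrt N .
\]

\medskip
\noindent\textit{Conclusion.} Insert these vectors in~\eqref{eq:tri}, take logarithms, and sum over the places with weights $d_\nu$. The product formula removes $\alpha$, and we obtain
\[
 d\bigl(\tfrac12\log N-3\bigr)\le\Ht(W)+\Ht(A)+\Ht(B)+\tfrac32(r+N)\le\tfrac32(\mathrm{cost}+N).
\]
Since $d\ge N/8$, the cost is at least $\frac1{24}N\log N-\frac54N$. $\square$

\section{Proof of Theorem~\ref{thm:groups} (All Abelian Groups)}
\label{app:groups}

\noindent\textit{Proof.} Let $F_G$ be the character table of $G$. By Theorem~\ref{thm:transfer}, it suffices to bound $\beta(F_G)$. Fix a place $\nu$ above $p$, and write $G=G_p\times G'$, where $G_p$ is the Sylow $p$-subgroup. Then $F_G=F_{G_p}\otimes F_{G'}$. Using row and column sets that are full in the second factor gives
\begin{equation}\label{eq:sylow}
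 \log\beta_\nu(F_G)\ge|G'|\log\beta_\nu(F_{G_p}).
\end{equation}

Let $U=|G_p|^{-1/2}F_{G_p}$. Since $U^{-1}=\overline U^\top$, Jacobi's identity gives $\det U_{I^{\mathsf c},J^{\mathsf c}}=\pm\det U\,\overline{\det U_{I,J}}$. The minors of $F_{G_p}$ lie in a cyclotomic field of $p$-power conductor. Such a field has only one place above $p$, so complex conjugation preserves their absolute values. Hence
\begin{equation}\label{eq:square}
 \beta_\nu(F_{G_p})=\mu_\nu(U)^2 .
\end{equation}

For $q_i=p^{e_{p,i}}$, let $X_i=\log|s|_\nu$, where $s$ is a uniformly random Smith entry of $q_i^{-1/2}F_{q_i}$. Take the $X_i$ independent. The inverse of this matrix is a row permutation of it, so $X_i$ has a symmetric distribution. Smith entries multiply under tensor products, and~\eqref{eq:smith} yields
\[
 \log\mu_\nu(U)=\tfrac12|G_p|\;\Ex\Bigl|\sum_iX_i\Bigr|.
\]
Applied to a single cyclic factor, this identity, equation~\eqref{eq:square} and Lemma~\ref{lem:dft} give $\Ex|X_i|\ge\frac14e_{p,i}\log p$. Khinchin's inequality~\cite{szarek} states that $\Ex|\sum_i\pm a_i|\ge2^{-1/2}(\sum_ia_i^2)^{1/2}$ for independent uniform signs. Apply it conditionally on the $|X_i|$, and then use convexity of the Euclidean norm:
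\[
 \Ex\Bigl|\sum_iX_i\Bigr|\ \ge\ \frac1{\sqrt2}\Bigl(\sum_i(\Ex|X_i|)^2\Bigr)^{1/2}\ \ge\ \frac{\log p}{4\sqrt2}\Bigl(\sum_ie_{p,i}^2\Bigr)^{1/2}.
\]
Combine this with~\eqref{eq:sylow} and~\eqref{eq:square}, and sum over the finite places. This gives the stated bound with $8\sqrt2<12$ in the denominator. $\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:sep}}
\label{app:upper}

The ingredients come from~\cite{openai}: many arrays are transformed together, auxiliary arrays carry useful data, and the saving arises from a low-rank intersection matrix of triples. We give a complete argument so that the constants can be checked, and make no attempt to optimize $\theta$.

\medskip
\noindent\textit{Step 1: Calls.} Let $\mathcal K$ be the dyadic convolution on $\mathbb F_2^2$ with Walsh multiplier $(-1)^{\xi\eta}$. Its entries are $\frac12(-1)^{(a+a')(b+b')}$, so $\mathcal K^{\otimes n}$ equals $\Had_{2n}$ up to signs and permutations. It suffices to compute $\mathcal K^{\otimes n}$, since an odd $m$ needs only one more stage of additions and subtractions.

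Let $\ell=17$ and $k=\ell^2$. For $M\in\mathbb F_2^{k\times k}$, let $\Phi(M)$ be the dyadic convolution on $(\mathbb F_2^k\times\mathbb F_2^k)^f$ with multiplier $(-1)^{\sum_{j=1}^f\xi_j^\top M\eta_j}$. These operators are commuting involutions, with
\[
 \Phi(M+M')=\Phi(M)\Phi(M'),\qquad\Phi(I)=\mathcal K^{\otimes kf}.
\]
If $M$ has rank one, a linear change of indices turns $\Phi(M)$ into $\mathcal K^{\otimes f}\otimes I$. We refer to applying such an operator to one array as a \emph{call}. In general $\Phi(M)$ takes $\operatorname{rank}M$ calls. We will apply $\Phi(I)$ to a fixed number $R$ of arrays using fewer than $kR$ calls and a fixed number of entrywise additions, subtractions and halvings of arrays.

\medskip
\noindent\textit{Step 2: A gadget.} Let $\mathcal T$ be the set of $\binom{17}3=680$ triples in $\{1,\ldots,\ell\}$, viewed as vectors in $\mathbb F_2^\ell$. Each $E_t=tt^\top$ is an idempotent of rank one. Define rational numbers $\Gamma_{st}=\frac12(|s\cap t|-1)$. Then $\Gamma_{ss}=1$. Write $s\sim t$ if $s\ne t$ and $\Gamma_{st}\ne0$. In that case $|s\cap t|$ is even, so $E_sE_t=E_tE_s=0$.

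Fix a triple $t_0$, and let $\iota$ be either $M\mapsto M\otimes E_{t_0}$ or $M\mapsto E_{t_0}\otimes M$. Put $Z=\Phi(\iota I)$ and $z_t=\Phi(\iota E_t)$. The operators $z_t$, $Z$ and $Zz_t$ take $1$, $\ell$ and $\ell-1$ calls, respectively. For $s\sim t$, the operator $Zz_sz_t$ takes $\ell-2$ calls. Given arrays $x_t,y_t$ for $t\in\mathcal T$ and $a_{st}$ for $s\sim t$, compute
\begin{align*}
 x_t'&=Zz_t\,x_t, &
 b_{st}&=Zz_sz_t\,(z_ta_{st}+x_t),\\
 a_{st}'&=z_sb_{st}-x_t', &
 g_s&=\sum_t\Gamma_{st}\,Zx_t',\\
 y_s'&=Zz_s\Bigl(y_s+g_s+\sum_{t\sim s}\Gamma_{st}a_{st}\Bigr)-\sum_{t\sim s}\Gamma_{st}b_{st}.
\end{align*}
Since $b_{st}=Zz_s(a_{st}+z_tx_t)$ and $g_s=z_sx_s+\sum_{t\sim s}\Gamma_{st}z_tx_t$, the outputs are
\begin{equation}\label{eq:gadget}
 (x_t',\,y_t')=Zz_t\,(x_t,\ y_t+z_tx_t),\qquad a_{st}'=Za_{st}.
\end{equation}
This uses $\ell-1$ calls for each $x_t$ and each $y_t$, and $\ell$ calls for each $a_{st}$. All the $g_s$ are obtained by applying $Z$ to the $\ell+1$ arrays $\sum_{t\ni i}x_t'$ $(1\le i\le\ell)$ and $\sum_tx_t'$. That takes $\ell(\ell+1)$ extra calls.

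\medskip
\noindent\textit{Step 3: Two stages.} Take a pair of arrays $(x,y)$ for each $(s,t)\in\mathcal T^2$, and write $z=\Phi(E_s\otimes E_t)$ for that pair. For each fixed $t$, run the gadget over $s$ with $\iota M=M\otimes E_t$. By~\eqref{eq:gadget}, the pair becomes
\[
 \Phi\bigl((I+E_s)\otimes E_t\bigr)\,(x,\ y+zx).
\]
Swap its two members and negate the new second member. For each fixed $s$, run the gadget over $t$ with $\iota M=E_s\otimes M$. Then apply $\Phi((I+E_s)\otimes(I+E_t))$ to both members. The three accumulated prefactors multiply to $\Phi(I)z$, and $-x+z(y+zx)=zy$. The pair is therefore
\[
 \Phi(I)z\,(y+zx,\ zy)=\Phi(I)\,(x+zy,\ y).
\]
One more call and a subtraction give $\Phi(I)x$ and $\Phi(I)y$. The pair has used
\[
 2\bigl(2(\ell-1)+(\ell-1)^2\bigr)+1=2k-1
\]
calls, one fewer than the direct method.

Give each of the $2\cdot680$ gadgets its own arrays $a_{st}$. Complete their transforms by applying $\Phi(I+\iota I)$, which takes $k-\ell$ calls, so that each uses exactly $k$ calls in all. The net saving is
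\[
 680^2-2\cdot680\cdot17\cdot18=680\cdot68>0 .
\]
Add further arrays, transformed directly, until the total number is a power of four, $R=4^w$. The total number of calls is then $\lambda R$, where $1<\lambda<k$ does not depend on $f$.

\medskip
\noindent\textit{Step 4: Recursion.} Let $4^nc(n)$ be the number of operations used for $\mathcal K^{\otimes n}$. For $n\ge k+w$, write $n=kf+w+j$ with $0\le j<k$. Apply $w+j$ tensor factors directly, at $O(1)$ operations per entry. What remains is $\mathcal K^{\otimes kf}$ on $4^j$ batches of $R$ arrays. Each call costs $4^{kf}c(f)$, so
\[
 c(n)\le\lambda\,c(f)+O(1),\qquad f\le n/k .
\]
Hence $c(n)=O(n^\theta)$ with $\theta=\log\lambda/\log k<1$. Only additions, subtractions and halvings have been used. $\square$

\end{document}
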